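\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}

\title{The minimax rate of distributed second-order optimization over unbalanced networks with bounded inputs and unbounded gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study double-integrator agents that minimize a sum of private convex functions over a strongly connected digraph of diameter $D$. The sampling time is $T$, the inputs are bounded by $U$, and each agent measures subgradients only at its own position. We give an algorithm that reaches optimal consensus whenever the sum has a minimizer, with no smoothness, coercivity or growth condition. Given a bound $R$ on the distance from a common starting point to a minimizer, the objective error of every agent at every step $k$ is at most an absolute constant times
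\[
GR\,\min\Big\{1,\ \frac{R}{UT^2k^2}+\frac Dk+\frac1{\sqrt k}\Big\}.
\]
Here $G$ is the sum of the local Lipschitz constants on a ball of radius $O(R)$, and it is unknown to the agents. We also prove that, in high dimension, no deterministic or randomized protocol improves this bound by more than a constant factor on any strongly connected digraph.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In distributed optimization, agents exchange messages with their neighbors in order to minimize a sum of private functions. For nonsmooth convex functions with bounded subgradients, the attainable rates are well understood when the iterates can move freely. Subgradient-push \cite{NO} works on unbalanced digraphs, and its averaged iterates attain the rate $O(1/\sqrt k)$ \cite{LL}. On undirected graphs, communication can be confined to a term of order $1/k$ \cite{LLZ,Scaman}. This is optimal \cite{AS,Scaman}, and it has been extended to time-varying networks \cite{Kovalev}. The rate $O(1/\sqrt k)$ at the last iterate of every node was obtained in \cite{WYDW}, for undirected graphs and a horizon fixed in advance. Recent rates with unbounded gradients use other structure, such as generalized smoothness \cite{BW}, or strong convexity with polynomial growth \cite{WYD}.

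A vehicle driven by a force cannot move freely. For such second-order agents on an unbalanced digraph, Mo, Hu, Yu and Ren \cite[Theorem 1]{Mo} state that optimal consensus is reached without a gradient bound. They assume that each private function is differentiable and has a nonempty bounded set of minimizers. Their theorem gives no rate, respects no prescribed input bound, and uses gradients at auxiliary points. Velocity constraints on balanced graphs are treated in \cite{Lin}, and bounded controls in \cite{XL,Yang}, with asymptotic convergence as the conclusion. To our knowledge, the best rate that force-limited agents can achieve has not been determined, even for one agent. The continuous-time lower bounds of \cite{MJ} concern a different model, namely time-normalized differential equations on smooth strongly convex functions.

This paper determines that rate. There are three contributions.

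First, we obtain the conclusion of \cite{Mo} for arbitrary finite convex functions whose sum has a minimizer. The sampling time and the input bound are arbitrary, and only measurements at the actual positions are used. For differentiable functions we also identify the limit point.

Second, we prove the bound displayed in the abstract. Its last two terms have the form known from \cite{LLZ,Scaman}. Here they hold on unbalanced digraphs, at the current position of each force-limited agent, with no horizon, no global Lipschitz constant and no logarithmic loss. The key step is a passivity estimate: a small damped motion of each agent around a common reference dissipates the energy that the network delay injects.

Third, we prove a matching lower bound on every strongly connected digraph. Its first term is $GR^2/(Ut^2)$ in physical time $t=kT$. Faster sampling and faster communication cannot reduce this term.

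Several ingredients are borrowed. The reference dynamics and its energy are of the inertial type in \cite{SBC}, with a vanishing Tikhonov term as in \cite{ACR}. Measuring subgradients at a running average is the idea of quasi-monotone methods \cite{NS,LWY}. Passivity was used against communication delays in \cite{Hatanaka}, and our restart rule is related to expanding truncations \cite{LC}. The hard functions are adapted from \cite{Nem,Carmon} and \cite{AS,WS}. The proofs below do not rely on any theorem of these papers.

\section{Preliminaries and Problem Statement}

Let $\mathcal G$ be a digraph on $\{1,\dots,n\}$, $n\ge2$. Write $\dist(i,j)$ for the length of a shortest directed path from $i$ to $j$, and $D=\max_{i,j}\dist(i,j)$. A message sent along an edge at step $k$ arrives at step $k+1$. We say that the network has \emph{latency} $\tau$ if the agents have a protocol by which, for every $k$, the sum of vectors that they hold at step $k$ is known to all of them at step $k+\tau$.

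As in \cite{Mo}, agent $i$ has position $r_i$, velocity $q_i$ and input $u_i$ in $\mathbf R^s$. We add a bound $U>0$ on the input:
\begin{equation}\label{dyn}
r_i(k+1)=r_i(k)+Tq_i(k),\quad q_i(k+1)=q_i(k)+Tu_i(k),\quad \|u_i(k)\|\le U.
\end{equation}
Thus the second differences of $r_i$ are bounded by
\[
a:=UT^2 .
\]
The goal is to minimize $f=\sum_if_i$, where each $f_i:\mathbf R^s\to\mathbf R$ is convex. At step $k$, agent $i$ measures one arbitrary subgradient $g_i(k)\in\partial f_i(r_i(k))$. Let $X$ be the set of minimizers of $f$, let $f^*$ be the minimum value, and let $x^*$ be the point of $X$ nearest to the origin. The origin may be any agreed point. Throughout, $C$ denotes an absolute constant that may change from line to line.

We use the following elementary maneuver. An agent with $T\|q_i\|=\sigma$ can brake to rest in $\lceil\sigma/a\rceil$ steps, within distance $\sigma+\sigma^2/a$. From rest, it can travel monotonically along a segment of length $d>0$ and stop at its end in $2j$ steps, where $j=\lceil\sqrt{d/a}\,\rceil$. To do so it applies an input of norm $d/(jT)^2$ for $j$ steps and the opposite input for $j$ steps. To \emph{meet at} $y$, every agent brakes, travels to $y$ in this way, and waits. By summing indicators of non-arrival, all agents learn simultaneously, $\tau$ steps after the last arrival, that the meeting is complete.

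Let $w$ be the delay operator, $(wy)(k)=y(k-1)$, and let $\Delta=1-w$. A filter $K=\sum_{l\ge0}K_lw^l$ with $\|K\|_1=\sum_l|K_l|<\infty$ acts on bounded sequences by convolution. We also regard $K$ as a function of a complex variable $w$ with $|w|=1$.

\section{Algorithm Design}

The agents know a latency $\tau\ge1$ and share an arbitrary length $\rho>0$. Put $h=\tau+2$ and define
\begin{equation}\label{filters}
L=\frac1{1+(h-1)\Delta},\qquad P=L^2,\qquad F=w^h\big(1+(3h-2)\Delta\big)P .
\end{equation}
The filter $P$ smooths a signal, and $F$ extrapolates a signal from values that are at least $h$ steps old.

The agents first meet at the origin and compute the sum $M_0$ of the norms of their subgradients there. If $M_0=0$, the origin is optimal and they stay, so we assume $M_0>0$. The algorithm then runs in epochs. An epoch is described by a base point $c$, a gain $\theta$, a gradient level $M$ and a radius $b$. Initially $(c,\theta,M,b)=(0,1/h,M_0,\rho)$. Each epoch starts with all agents at rest at $c$ and uses
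\begin{equation}\label{par}
\Lambda=\min\Big\{\frac a{1000\,\theta^2},\ \frac\rho{h\theta},\ \frac\rho{\sqrt\theta}\Big\},\qquad \eta=\theta^2\Lambda,\qquad \lambda=240h^2\eta .
\end{equation}

{\bf Step 1 (search).} Reset the clock to $k=0$. For $k\le0$ put $v_i(k)=v(k)=0$ and $x(k)=z(k)=c$. For $k\ge1$ put, with $0/0=0$,
\begin{equation}\label{ref}
\begin{gathered}
m_i(k)=\max_{1\le l\le k}\|g_i(l)\|,\qquad v_i(k)=\frac{g_i(k)}{m_i(k)},\qquad v(k)=\frac1M\sum_ig_i(k),\\
z(k)=(1-\theta)z(k-1)-\theta\Lambda v(k),\qquad x(k)=(1-\theta)x(k-1)+\theta z(k).
\end{gathered}
\end{equation}
Let $N$ be the first $k\ge0$ at which
\[
k=4/\theta,\qquad\text{or}\qquad\|z(k)\|>b,\qquad\text{or}\qquad \sum_im_i(k+1)>M .
\]
Agent $i$ follows the trajectory
\begin{equation}\label{law}
r_i(k)=(Fx)(k)-\lambda\,(Pv_i)(k-2),\qquad 0\le k\le N+h,
\end{equation}
by applying $u_i(k)=T^{-2}(\Delta^2r_i)(k+2)$ for $0\le k\le N+\tau$.

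{\bf Step 2 (test).} Starting at step $N+\tau+1$, the agents meet at $x(N)$. They compute the sum $M'$ of the norms of their subgradients there.

{\bf Step 3 (update).} The first applicable rule is used.
\begin{itemize}
\item[(a)] If $\max\{M',\sum_im_i(N+1)\}>M$, meet at $c$, halve $\theta$ and multiply $M$ by $4$.
\item[(b)] If $\|z(N)\|>b$, meet at $c$ and double $b$.
\item[(c)] Otherwise $N=4/\theta$. Replace $c$ by $x(N)$ and halve $\theta$.
\end{itemize}

This law is causal. Formula (\ref{law}) gives $r_i(0)=r_i(1)=c$. The value $r_i(k+2)$ depends only on the agent's own measurements up to step $k$ and on the sums $\sum_jg_j(l)$ with $l\le k-\tau$. Those sums, together with $\sum_jm_j(l)$ for $l\le k-\tau$, also determine whether $k\le N+\tau$.

The analysis uses two assumptions.

\begin{assumption}\label{as1}\rm
$X\ne\emptyset$.
\end{assumption}

\begin{remark}\rm
The set $X$ may be unbounded. An individual $f_i$ may be nonsmooth, may be unbounded below, and may grow arbitrarily fast.
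\end{remark}

\begin{assumption}\label{as2}\rm
The network has a known latency $\tau$.
\end{assumption}

\begin{remark}\label{net}\rm
Every strongly connected digraph, balanced or not, has latency $2D$. Fix a root, and shortest-path trees into and out of it. An agent at distance $d$ from the root in the in-tree forwards its partial sum for step $k$ at step $k+D-d$. The root has the total at step $k+D$ and sends it down the out-tree. Each edge carries $O(s)$ numbers per step.

A root can be avoided by finite-time consensus \cite{SH}. Let $B$ be the column-stochastic weight matrix of \cite{Mo}, and suppose that its characteristic polynomial $(t-1)\psi(t)$ is known. Then $\psi(B)=\psi(1)\pi\mathbf 1^T$, where $\psi(1)\ne0$ and $\pi$ is the positive Perron vector. Hence $[\psi(B)y]_i/[\psi(B)\mathbf 1]_i$ is the average of $y$, and it is available after $n-1$ rounds. Averages suffice, since the algorithm is unchanged when all sums are divided by $n$.

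Switching graphs are also covered. If their union over every $\nu$ consecutive steps is strongly connected, flooding with identifiers gives $\tau=(n-1)\nu$.
\end{remark}

The next lemma collects the properties of the filters.

\begin{lemma}\label{lem1}\rm
We have $\|P\|_1=1$, $\|\Delta P\|_1\le2/h$, $\|\Delta^2P\|_1\le4/h^2$, $\sum_ll|(\Delta P)_l|\le3$ and $\|F\|_1\le6$. There are filters $S$ and $Q=\Delta S$ such that $F-1=\Delta^2S$, $\|S\|_1\le90h^2$, $\sum_ll|Q_l|\le90h^2$, and
\begin{equation}\label{freq}
|\operatorname{Re}Q(w)|\le\tfrac12+120h^3\,|(1-w)P(w)|^2\qquad(|w|=1).
\end{equation}
\end{lemma}
{\bf Proof.}
The coefficients $L_l=h^{-1}(1-1/h)^l$ form a geometric distribution with mean $h-1$. Also
\[
\Delta L=\frac{1-wL}h=\frac{1-L}{h-1},\qquad \Delta P=\frac{L-L^2}{h-1}.
\]
This gives the bounds on $P$. It also gives $F=w^h(\beta L-(\beta-1)L^2)$ with $\beta=(3h-2)/(h-1)\le7/2$. Hence $\|F\|_1\le6$, $\sum_tF_t=1$ and $\sum_ttF_t=0$.

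The geometric distribution above is stochastically dominated by the exponential distribution with mean $h$. For independent standard exponentials $Y_1,Y_2$ we have $\mathbf E(1+Y_1)^3=16$ and $\mathbf E(1+Y_1+Y_2)^3=49$. Therefore
\[
\sum_tt^3|F_t|\le\big(\tfrac72\cdot16+\tfrac52\cdot49\big)h^3\le180h^3 .
\]
Since $F_t=0$ for $t<h$, also $\sum_tt^2|F_t|\le180h^2$. Put $Q_l=-\sum_{t>l}F_t$ and $S_l=-\sum_{t>l}Q_t$. Then $\Delta Q=F-1$, $\sum_lQ_l=0$ and $\Delta S=Q$. Moreover $\|S\|_1\le\sum_ll|Q_l|\le90h^2$ and $\sum_ll^2|Q_l|\le60h^3$.

Let $|w|=1$ and $\sigma=|1-w|$, so that $|P(w)|=(1+h(h-1)\sigma^2)^{-1}$. If $h\sigma\le1$, then $|P|\ge1/2$ and
\[
|\operatorname{Re}Q|=\tfrac12\Big|\sum_lQ_l|1-w^l|^2\Big|\le30h^3\sigma^2\le120h^3\sigma^2|P|^2 .
\]
If $h\sigma>1$, then $|P|\ge1/(2h^2\sigma^2)$, so $|F/(1-w)|\le4h|P|\le8h^3\sigma^2|P|^2$. Since $Q=(F-1)/(1-w)$ and $\operatorname{Re}\,(1-w)^{-1}=1/2$, (\ref{freq}) follows. \eop

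\section{Convergence Analysis}

Let Assumptions \ref{as1} and \ref{as2} hold, and put
\[
R=\max\{\rho,\|x^*\|\}.
\]
In every epoch $h\theta\le1$, and (\ref{par}) gives
\begin{equation}\label{rel}
h\theta\Lambda\le\rho,\qquad \Lambda\lambda\le240\rho^2,\qquad \Lambda\eta/\theta=\theta\Lambda^2\le\rho^2 .
\end{equation}
Halving $\theta$ multiplies $\Lambda$ by a factor in $[1,4]$. In Lemmas \ref{lem2}--\ref{lem4}, $k$ is the clock of an epoch. We write $p_i=Pv_i$ and $\xi_i=r_i-x$. We first check that the motion is admissible.

\begin{lemma}\label{lem2}\rm
All inputs satisfy $\|u_i\|\le U$. For $0\le k\le N$, the norms of $x(k)$ and $z(k)$ are at most $\min\{\Lambda,2b\}$, and $\|\xi_i(k)\|\le3\lambda$.
\end{lemma}
{\bf Proof.}
Suppose that $\|c\|\le\min\{\Lambda,b\}$, as holds in the first epoch. For $k\le N$ we have $\|v(k)\|\le1$, so $\|z(k)\|\le\Lambda$ by convexity. Also $\|z(k)\|\le b$ for $k<N$, and $\|z(N)\|\le b+\theta\Lambda\le2b$. The point $x(k)$ is a convex combination of $z(0),\dots,z(k)$, so it obeys the same bounds, and $\|x(N)\|\le b$ in case (c). Since $\Lambda$ and $b$ never decrease, the hypothesis on $c$ passes to the next epoch.

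By (\ref{ref}), $\Delta x(k)=\theta(z(k)-x(k-1))$, and $\Delta z(k)=-\theta(\Lambda v(k)+z(k-1))$ for $k\ge1$. Hence, for $k\le N$,
\begin{equation}\label{xi}
\Delta^2x=-\eta v-\theta^2y,\qquad \xi_i=S\Delta^2x-\lambda w^2p_i ,
\end{equation}
where $y(k)=2z(k-1)-x(k-2)$ for $k\ge1$ and $y(k)=0$ otherwise. Thus $\|\Delta^2x\|\le4\eta$ and $\|\xi_i\|\le360h^2\eta+\lambda\le3\lambda$. Finally, (\ref{law}) gives $\|\Delta^2r_i(k)\|\le24\eta+4\lambda/h^2=984\eta\le a$ for $k\le N+h$. The meetings are admissible by construction. \eop

The deviations $\xi_i$ enter the energy balance through
\[
e(k)=\frac1M\sum_i\ip{g_i(k)}{\xi_i(k)-(1-\theta)\xi_i(k-1)},\qquad J(k)=\sum_{l=1}^k(1-\theta)^{k-l}e(l).
\]
Bounding each $e(k)$ separately would only lead to a rate containing $\sqrt{\tau/k}$. The following passivity estimate uses cancellation between the two terms of (\ref{law}).

\begin{lemma}\label{lem3}\rm
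$\Lambda J(k)\le C\rho^2$ for $0\le k\le N$.
\end{lemma}
{\bf Proof.}
We claim that every interval $I\subset\{1,\dots,N\}$ satisfies
\begin{equation}\label{int}
\sum_{k\in I}e(k)\le C\big(\lambda+(\theta\lambda+\eta)|I|\big).
\end{equation}
Since $J(k)=\sum_{t\ge0}\theta(1-\theta)^t\sum_{l=\max\{1,k-t\}}^ke(l)$, the claim gives $J(k)\le C(\lambda+\eta/\theta)$, and the lemma follows from (\ref{rel}).

Put $\mu_i=m_i/M$. On $I$ these weights are nondecreasing, $\sum_i\mu_i\le1$ and $v=\sum_i\mu_iv_i$. By (\ref{xi}) and Lemma \ref{lem2},
\begin{equation}\label{split}
e\le-\lambda\sum_i\mu_i\ip{v_i}{w^2\Delta p_i}-\eta\ip v{Qv}-\theta^2\ip v{S\Delta y}+3\theta\lambda .
\end{equation}
We sum these terms over $I$. Let
\[
\mathcal D=\sum_{k\in I}\sum_i\mu_i(k)\|\Delta p_i(k)\|^2 .
\]

\emph{The local term.} Since $\|\Delta^2p_i\|\le4/h^2$, replacing $w^2\Delta p_i$ by $\Delta p_i$ costs at most $8\lambda/h^2=C\eta$ per step. By (\ref{filters}), $v_i=p_i+2(h-1)\Delta p_i+(h-1)^2\Delta^2p_i$. Every sequence $p$ satisfies $\ip p{\Delta p}\ge\frac12\Delta\|p\|^2$, and $2(h-1)\ge h$. Therefore
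\[
\ip{v_i}{\Delta p_i}\ge\Delta W_i+h\|\Delta p_i\|^2,\qquad W_i=\tfrac12\|p_i\|^2+\tfrac12(h-1)^2\|\Delta p_i\|^2\in[0,\tfrac52].
\]
Because $\mu_i$ is nondecreasing, summation by parts gives $-\sum_I\mu_i\Delta W_i\le\frac52\mu_i(\max I)$. So the first term of (\ref{split}) contributes at most
\begin{equation}\label{loc}
-\lambda h\mathcal D+C\lambda+C\eta|I| .
\end{equation}

\emph{The delay term.} Let $v_I$ and $\gamma_i$ equal $v$ and $\mu_i$ on $I$ and vanish elsewhere. Extend $v_i$ by zero after step $N$. Replacing $Qv$ by $Qv_I$ changes $\sum_I\ip v{Qv}$ by at most $\sum_ll|Q_l|\le90h^2$. Parseval's identity and (\ref{freq}) give
\[
\Big|\sum_{k\in\mathbf Z}\ip{v_I}{Qv_I}\Big|\le\tfrac12|I|+120h^3\sum_{k\in\mathbf Z}\|\Delta Pv_I\|^2 .
\]
Since $v_I=\sum_i\gamma_iv_i$, we have $\Delta Pv_I=\sum_i\gamma_i\Delta p_i+d$, where
\[
d(k)=\sum_l(\Delta P)_l\sum_i\big(\gamma_i(k-l)-\gamma_i(k)\big)v_i(k-l).
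\]
Here $\|d(k)\|\le2\|\Delta P\|_1\le4/h$. The total variations of the $\gamma_i$ add up to at most $2$, so $\sum_k\|d(k)\|\le2\sum_ll|(\Delta P)_l|\le6$. Thus $\sum_k\|d(k)\|^2\le24/h$. By Jensen's inequality, $\sum_k\|\Delta Pv_I\|^2\le2\mathcal D+48/h$. So the second term of (\ref{split}) contributes at most
\begin{equation}\label{del}
240\eta h^3\mathcal D+C\lambda+\tfrac12\eta|I| .
\end{equation}
Since $\lambda=240h^2\eta$, the multiples of $\mathcal D$ in (\ref{loc}) and (\ref{del}) cancel.

\emph{The remaining terms.} We have $\|\Delta y(1)\|\le\Lambda$, and $\|\Delta y(k)\|\le6\theta\Lambda$ for all other $k\le N$. So the third term contributes at most $90h^2\eta(1+6\theta|I|)$. The fourth contributes $3\theta\lambda|I|$. This proves (\ref{int}). \eop

We now show that the states stay bounded. The argument uses only the subgradients that were measured.

\begin{lemma}\label{lem4}\rm
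Define
\begin{align*}
\Phi(k)&=\frac1M\Big(\sum_if_i(r_i(k))-f^*\Big),\\
V(k)&=\Lambda\Phi(k)+\tfrac12\|z(k)-x^*\|^2+\tfrac12\|x(k)\|^2-\tfrac12\|x^*\|^2 .
\end{align*}
In every epoch, $V(k)\le CR^2$ for $0\le k\le N$, and $b\le CR$.
\end{lemma}
{\bf Proof.}
Apply the subgradient inequality at $r_i(k)$ to the points $r_i(k-1)$ and $x^*$, with weights $1-\theta$ and $\theta$. Since $x(k)-(1-\theta)x(k-1)=\theta z(k)$, we get
\[
\Phi(k)-(1-\theta)\Phi(k-1)\le\theta\ip{v(k)}{z(k)-x^*}+e(k).
\]
From $-\theta\Lambda v(k)=(1-\theta)\Delta z(k)+\theta z(k)$ we get
\begin{align*}
2\theta\Lambda\ip{v(k)}{z(k)-x^*}\le{}&(1-\theta)\|z(k-1)-x^*\|^2-\|z(k)-x^*\|^2\\
&-\theta\|z(k)\|^2+\theta\|x^*\|^2 .
\end{align*}
Also $\|x(k)\|^2\le(1-\theta)\|x(k-1)\|^2+\theta\|z(k)\|^2$. Together these give $V(k)\le(1-\theta)V(k-1)+\Lambda e(k)$, and so
\begin{equation}\label{energy}
V(k)\le(1-\theta)^kV(0)+\Lambda J(k).
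\end{equation}

For a point $y$ put
\[
A(y)=\frac\Lambda M(f(y)-f^*)+\tfrac12\|y\|^2-\tfrac12\|x^*\|^2\ \ge\ -\tfrac12R^2 .
\]
Let $A_j$ be the value of $A(c)$ in epoch $j$. In that epoch,
\begin{equation}\label{V0}
V(0)=A_j+\tfrac12\|c-x^*\|^2\le3A_j+2R^2 .
\end{equation}
Suppose that the $f_i$ have subgradients at $x(k)$ whose norms add up to at most $\widetilde M$. Then $\sum_if_i(r_i(k))\ge f(x(k))-3\lambda\widetilde M$, that is,
\begin{equation}\label{AV}
A(x(k))+\tfrac12\|z(k)-x^*\|^2\le V(k)+3\Lambda\lambda\widetilde M/M .
\end{equation}
In cases (b) and (c), the test in Step 2 allows $\widetilde M=M$ at $k=N$.

In the first epoch $\Lambda\le\rho$ and $f(0)-f^*\le M_0R$, so $A_0\le R^2$. In cases (a) and (b), $c$ is unchanged and $\Lambda/M$ does not increase, so $A_{j+1}\le A_j$. In case (c),
\begin{equation}\label{next}
A_{j+1}\le4A(x(N))+\tfrac32\big(\|x^*\|^2-\|x(N)\|^2\big),
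\end{equation}
and $(1-\theta)^N\le\exp(-4)<1/48$. Then (\ref{rel}), (\ref{energy})--(\ref{next}) and Lemma \ref{lem3} give $A_{j+1}\le A_j/4+CR^2$. Hence $A_j\le CR^2$ for all $j$, and $V(k)\le CR^2$ follows from (\ref{energy}) and (\ref{V0}).

In case (b), (\ref{AV}) now gives $b<\|z(N)\|\le CR$. This is the only case in which $b$ changes, and it then doubles. So $b\le CR$ always. \eop

\begin{theorem}\label{th1}\rm
Let Assumptions \ref{as1} and \ref{as2} hold. Let $T,U,\rho>0$ and the initial states be arbitrary. Count the steps $k$ from the completion of the initial meeting, which takes at most
\[
C\Big(\tau+\max_i\big(\|q_i(0)\|/(UT)+\sqrt{\|r_i(0)\|/a}\,\big)\Big)
\]
steps. The algorithm respects the input bound in (\ref{dyn}), and there are absolute constants $C_0$ and $C$ for which the following hold.
\begin{itemize}
\item[(i)] $\|r_i(k)\|\le C_0R$ for all $i$ and $k$.
\item[(ii)] Let $G=\sum_i\sup\{\|g\|:g\in\partial f_i(y),\ \|y\|\le C_0R\}$, which is finite. For all $i$ and all $k\ge1$,
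\begin{equation}\label{rate}
f(r_i(k))-f^*\le C\Big(\frac R\rho\Big)^2GR\,\min\Big\{1,\ \frac R{UT^2k^2}+\frac\tau k+\frac1{\sqrt k}\Big\}.
\end{equation}
The factor $R/\rho$ equals $1$ whenever $\rho\ge\|x^*\|$.
\item[(iii)] $r_i(k)-r_j(k)\to0$, $q_i(k)\to0$ and $\dist(r_i(k),X)\to0$ for all $i,j$.
\item[(iv)] If the $f_i$ are differentiable, then $r_i(k)\to x^*$ for all $i$.
\end{itemize}
\end{theorem}
{\bf Proof.}
(i) Consider one epoch, denote its clock by $l$, and put $\ell=\min\{\Lambda,R\}$. Lemmas \ref{lem2} and \ref{lem4} give $\|x(l)\|\le C\ell$ and $\|\Delta x(l)\|\le C\theta\ell$ for $l\le N$. By (\ref{rel}) and $h\theta\le1$, we have $h\theta\le\ell/\Lambda$ and $\lambda\le240h\theta\ell$. Hence (\ref{law}) gives $\|\Delta r_i(l)\|\le\sigma:=C\theta\ell$ for $l\le N+h$. Until the end of Step 2, including the braking, every agent therefore satisfies
\begin{equation}\label{tube}
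\|r_i(l)-x(\min\{l,N\})\|\le3\lambda+(h+1)\sigma+\frac{\sigma^2}a\le\frac{C\ell^2}\Lambda\le C\min\Big\{\ell,\frac{R^2}\Lambda\Big\},
\end{equation}
where we used $\theta^2/a\le1/\Lambda$. In Step 3 the agents stay on the segment from $x(N)$ to $c$. This proves (i). We take $C_0\ge1$ large enough that the ball also contains every $x(l)$.

(ii) We have $M_0\le G$, and case (a) occurs only if $M<G$. Thus $M\le4G$ always, and case (a) occurs finitely often. Using $\widetilde M=G$ in (\ref{AV}), together with Lemma \ref{lem4} and (\ref{rel}), gives $f(x(l))-f^*\le CGR^2/\Lambda$ for $0\le l\le N$. By (\ref{tube}), and by convexity on the return segment, every position $r$ occupied during the epoch satisfies
\begin{equation}\label{err}
f(r)-f^*\le\frac{CGR^2}\Lambda\le CGR^2\Big(\frac{\theta^2}a+\frac{h\theta}\rho+\frac{\sqrt\theta}\rho\Big).
\end{equation}

An epoch lasts at most $C/\theta$ steps. Indeed, the search takes at most $N+h\le5/\theta$ steps, and braking takes at most $1+C\theta\Lambda/a\le C/\theta$. The segments have length at most $C\Lambda\le Ca/\theta^2$, and each of the at most three waits for a sum takes $\tau\le1/\theta$ steps.

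The gain $\theta$ is halved after every epoch except in case (b). By Lemma \ref{lem4}, that case occurs at most $\log_2(CR/\rho)$ times. So if step $k$ lies in an epoch with gain $\theta$, then
\[
k\le C\log(2R/\rho)/\theta\le C\sqrt{R/\rho}\,/\theta .
\]
Substituting this bound on $\theta$ into (\ref{err}) gives the second entry of the minimum in (\ref{rate}). The first entry follows from (i). It also covers the $\tau$ steps spent computing $M_0$.

(iii) All but finitely many epochs end in case (c). Hence $M$ is eventually constant, $\theta\to0$ and $\Lambda\to\infty$. In these epochs (\ref{tube}) holds throughout, and $\|\Delta x\|\le C\theta R$. This gives consensus and $q_i\to0$. The positions are bounded and $f(r_i(k))\to f^*$, so $\dist(r_i(k),X)\to0$.

(iv) Below, $o(1)$ refers to the epoch index $j\to\infty$ and is uniform in $0\le l\le N$. The gradient of a differentiable convex function is uniformly continuous on a ball. So by (iii),
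\[
\omega:=\max_{1\le l<N}\frac1M\sum_i\|g_i(l+1)-g_i(l)\|=o(1).
\]
Since $\xi_i(0)=0$, summation by parts gives
\[
MJ(l)=\sum_i\ip{g_i(l)}{\xi_i(l)}+\sum_i\sum_{t=1}^{l-1}(1-\theta)^{l-t}\ip{g_i(t)-g_i(t+1)}{\xi_i(t)} .
\]
Thus $J(l)\le3\lambda(1+\omega/\theta)$. By (\ref{rel}), $\Lambda\lambda\le240h^2\rho^2\theta$. Hence $\Lambda\lambda=o(1)$ and $\Lambda J(l)\le o(1)$. Now (\ref{energy}) and (\ref{AV}), with $\widetilde M=G$, yield
\begin{equation}\label{small}
A(x(l))\le(1-\theta)^lV(0)+o(1).
\end{equation}

Every $y\in X$ satisfies $\|y-x^*\|^2\le\|y\|^2-\|x^*\|^2$, because $x^*$ is the projection of the origin on $X$. The points $x(l)$ are bounded and approach $X$, so
\begin{equation}\label{proj}
\tfrac12\|x(l)-x^*\|^2\le\tfrac12\big(\|x(l)\|^2-\|x^*\|^2\big)+o(1)\le A(x(l))+o(1).
\end{equation}
At $l=0$ this gives $A_j\ge-o(1)$ and $V(0)\le2A_j+o(1)$. At $l=N$ it shows that the last term of (\ref{next}) is at most $o(1)$. So (\ref{next}) and (\ref{small}) give $A_{j+1}\le A_j/6+o(1)$, and therefore $A_j\to0$. Then (\ref{small}) and (\ref{proj}) give $x(l)=x^*+o(1)$, and (\ref{tube}) completes the proof. \eop

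We next show that (\ref{rate}) cannot be improved. A \emph{protocol} is any measurable rule by which each agent chooses its messages and an input of norm at most $U$ from its history and a shared random seed. The history consists of the agent's states, the messages it has received, and the value and all derivatives of $f_i$ at the positions it has visited. Messages and computation are unlimited. The rule may depend on the graph, on $G$ and $R$, and on the horizon. All agents start at rest at the origin.

\begin{theorem}\label{th2}\rm
There is an absolute constant $c_0>0$ with the following property. Fix a strongly connected digraph of diameter $D$, numbers $G,R,U,T>0$ and a step $k\ge1$. For every sufficiently large dimension $s$ and every protocol, there are convex $C^\infty$ functions $f_i$ whose Lipschitz constants add up to at most $G$, such that $\|x^*\|\le R$ and
\[
\mathbf E\Big[\min_if(r_i(k))-f^*\Big]\ge c_0\,GR\,\min\Big\{1,\ \frac R{UT^2k^2}+\frac Dk+\frac1{\sqrt k}\Big\}.
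\]
\end{theorem}
{\bf Proof.}
By scaling, take $G=1$. We use two constructions with a common setup.

Let $e_1,\dots,e_m$ be uniformly random orthonormal vectors, and let $\epsilon>0$ be small. For $0\le l\le m$ we define an instance $l$ that depends only on $e_1,\dots,e_l$. Instance $m$ is the true one. Each function below is convolved with a fixed smooth probability density supported in the ball of radius $\epsilon$. This preserves convexity and the Lipschitz bounds, and it changes $f$ by at most $\epsilon$. Functions that agree within distance $2\epsilon$ of a point give the same observation there after smoothing.

Run the protocol on all instances with the same seed, and let $r_i^l(t)$ be the positions in run $l$. By (\ref{dyn}), $\|r_i^l(t)\|\le at^2$. Given the seed and $e_1,\dots,e_l$, each $e_p$ with $p>l$ is uniform on the unit sphere of a space of dimension $s-l$. So $\mathbf E\ip{e_p}{r_i^l(t)}^2\le a^2t^4/(s-m)$. By Markov's inequality and a union bound, for large $s$ the event
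\begin{equation}\label{orth}
|\ip{e_p}{r_i^l(t)}|\le\epsilon\qquad\text{for all }i,\quad 0\le l<p\le m,\quad t\le2k+1
\end{equation}
has probability at least $1/2$. We work on this event.

\emph{Force and sampling.} Take $1\le m\le k$, and put
\[
H=\lceil k/m\rceil,\qquad \delta=\tfrac12aH(H-1)+(2H+5)\epsilon .
\]
Then $k\le mH\le2k$. In instance $l$, let $f_i=0$ for $i\ne1$ and
\[
f_1(y)=\max\Big\{-\frac R{\sqrt m},\ \max_{1\le p\le l}\big(\ip{e_p}y-p\delta\big)\Big\}.
\]
This function equals $-R/\sqrt m$ within distance $\delta$ of the point $-R\sum_pe_p/\sqrt m$. That point has norm $R$ and remains a minimizer after smoothing.

We show by induction on $l$ that the true run and run $l$ have the same positions up to step $lH+1$. For $l=0$ this holds because the agents start at rest. Suppose it holds for $l-1$. By (\ref{orth}), the true run has $|\ip{e_l}{r_i(t)}|\le\epsilon$ for $t\le(l-1)H+1$. The second differences of this coordinate are bounded by $a$, so
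\begin{equation}\label{slow}
|\ip{e_l}{r_i(t)}|\le(2H+1)\epsilon+\tfrac12aH(H-1)=\delta-4\epsilon\qquad(t\le lH).
\end{equation}
Consider a step $t\le lH$ up to which the true run and run $l$ agree. At $r_1(t)$, the $l$th affine piece is at least $-(l+1)\delta+4\epsilon$ by (\ref{slow}). Each later piece is at most $-(l+1)\delta+\epsilon$ by (\ref{orth}). Differences of pieces are $\sqrt2$-Lipschitz, so the later pieces are inactive within distance $2\epsilon$. The observations at step $t$ therefore agree, which completes the induction.

Inequality (\ref{slow}) with $l=m$ now gives, for every $i$,
\[
f(r_i(k))-f^*\ge R/\sqrt m-(m+1)\delta .
\]
For $m=k$ we have $H=1$, and the error is at least $R/(2\sqrt k)$ when $\epsilon$ is small.

Next put $\kappa=\max\{1,ak^2/R\}$ and $m=\lceil64\kappa^2\rceil$. If $m\le k$, then $H(H-1)/2\le k^2/m^2$, and so
\[
\tfrac12(m+1)aH(H-1)\le\frac{2\kappa R}m\le\frac R{4\sqrt m}.
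\]
For small $\epsilon$ the error is then at least $R/(2\sqrt m)\ge R/(18\kappa)$. If $m>k$, the previous bound $R/(2\sqrt k)$ already exceeds $R/(18\kappa)$.

\emph{Communication.} Label the agents so that $\dist(1,2)=D$, and take $m=2(\lfloor k/D\rfloor+1)$. For $y\in\mathbf R^s$ write $y_p=\ip{e_p}y$ and $y_0=R/\sqrt m$. Put
\[
\varphi_p(y)=\frac1{2\sqrt m}\max\{0,\ y_{p-1}-y_p-5\epsilon\},\qquad1\le p\le m .
\]
The owner $o_p$ of $\varphi_p$ is agent $1$ for odd $p$ and agent $2$ for even $p$. In instance $l$, each $f_i$ is the sum of the terms $\varphi_p$, $p\le l$, that agent $i$ owns. Terms with the same owner involve disjoint coordinates, so $f_1$ and $f_2$ are $\frac12$-Lipschitz. All terms vanish within distance $2\epsilon$ of $R\sum_pe_p/\sqrt m$. That point is a minimizer of norm $R$, and $f^*=0$.

By (\ref{orth}), every $\varphi_p$ with $p\ge l+2$ vanishes within distance $2\epsilon$ of all positions of run $l$ up to step $k$. For $l<m$, let $t_l$ be the first step $t\le k$ at which $\varphi_{l+1}$ does not vanish identically within distance $2\epsilon$ of its owner's position in run $l$. Set $t_l=\infty$ if there is no such step.

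Along run $l$, an instance $l'>l$ can thus change an observation only at agent $o_{l+1}$, and not before step $t_l$. Messages cross one edge per step. By induction on $t$, agent $i$ has the same history in runs $l$ and $l'$ at all steps $t\le k$ with $t<t_l+\dist(o_{l+1},i)$. Take $l'=l+1$ and $i=o_{l+2}$, and recall that $\varphi_{l+2}$ vanishes near the positions of run $l$. This gives
\[
t_{l+1}\ge t_l+\dist(o_{l+1},o_{l+2})\qquad(0\le l\le m-2).
\]
Hence $t_{m-1}\ge mD/2>k$, so the true run agrees with run $m-1$ up to step $k$. In particular $|\ip{e_m}{r_i(k)}|\le\epsilon$. Summing the $\varphi_p$ gives, for small $\epsilon$ and every $i$,
\[
f(r_i(k))\ge\frac{R/\sqrt m-(5m+1)\epsilon}{2\sqrt m}-\epsilon\ge\frac R{4m}\ge\frac R{16}\min\Big\{1,\frac Dk\Big\}.
\]

We have obtained the three bounds $R/(2\sqrt k)$, $R/(18\kappa)$ and $\frac R{16}\min\{1,D/k\}$, each with probability at least $1/2$. Choose the construction that gives the largest. Averaging over $e_1,\dots,e_m$ yields a fixed instance with the claimed expected error. \eop

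\begin{remark}\rm
Take $\rho=R$ and $\tau=2D$. Theorems \ref{th1} and \ref{th2} then match up to an absolute constant on every strongly connected digraph. In particular, for small $\varepsilon/(GR)$, the least physical time that guarantees error $\varepsilon$ in all dimensions has order
\[
R\sqrt{\frac G{U\varepsilon}}+TD\,\frac{GR}\varepsilon+T\Big(\frac{GR}\varepsilon\Big)^2 .
\]
The first construction also applies to a single agent and to arbitrarily small $T$. So the order $1/t^2$, known from the differential equation of \cite{SBC}, is the best that a force-limited particle can guarantee with local measurements.
\end{remark}

\begin{remark}\rm
Under the assumptions of \cite{Mo}, each $f_i$ is coercive, so Assumption \ref{as1} holds, and Remark \ref{net} supplies Assumption \ref{as2}. Parts (iii) and (iv) of Theorem \ref{th1} therefore give the conclusion of \cite[Theorem 1]{Mo}, by a different algorithm. Both designs need some information about the graph: a sufficiently small surplus gain there, and an exact summation protocol here.

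The results have some limits. Measurements are exact, whereas \cite{WYDW,WYD} allow noise. For nonsmooth functions with several minimizers, we prove convergence to the set $X$ but not to one point. The lower bound requires high dimension, and its force and sampling terms rely on measurements being taken at the agents' positions. The numerical constants in (\ref{par}) have not been optimized.
\end{remark}

\section{Conclusions}

Second-order agents with bounded inputs can minimize any sum of finite convex functions that has a minimizer, over any strongly connected digraph, using only subgradients at their own positions. The minimax error is the sum of three terms, due respectively to the force limit, the diameter and the number of measurements. One algorithm attains it at every agent and every step without knowing a gradient bound. The corresponding rates for noisy measurements and for fixed dimension are not determined here.

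\end{document}
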